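\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\theoremstyle{definition}
\newtheorem{de}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{exa}{Example}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Vu}{\overline{V}}
\newcommand{\Vl}{\underline{V}}

\title{Exact Range of Influence on Time-Varying\\ Cut-Balanced Antagonistic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Zhang's protocol for antagonistic networks, each agent carries a gain that is chosen independently of the communication graph. We ask how far switching of the graph can then move the value on which the agents coordinate. We assume that the graphs are cut-balanced with constant $C$ and persistently connected, and that agents with positive gain keep self-weight at least $1/2$. For arbitrary positive gains, we determine the infimum and supremum of the influence of every coalition by an explicit recursion. Among $n$ agents, a fixed graph changes an agent's influence by a factor of at most $C^{n-1}$ relative to the balanced case. Under switching, the best factor valid for all positive gains is $C^{2^{n-1}-1}$. When one gain is negative, the same recursion decides whether all, some or none of the switching sequences coordinate, and in the first case it again gives the exact range of influence. The proofs rest on a submodular Lyapunov function and on schedules that route all communication through the agent with the largest gain.
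\end{abstract}

\section{Introduction}\label{sec1}
A group of interacting agents raises two basic questions: whether the agents agree, and what they agree on. For linear protocols on a fixed graph, the spectrum of a Laplacian matrix answers the first and its left null vector answers the second.

For time-varying graphs, much more is known about the first question. Hendrickx and Tsitsiklis \cite{HT} and Touri and Nedi\'c \cite{TN} proved convergence under \emph{cut-balance}, which requires the weights crossing any cut in the two directions to agree up to a constant factor. Convergence rates \cite{Cha} and switching laws that optimize the distance to consensus \cite{RMB} have also been studied. The limit itself depends on the switching sequence (see, e.g., \cite{Tal}), and in general it is available only as an infinite matrix product.

Antagonism is usually modelled by signed edges \cite{Alt}, and time-varying signed networks are treated in \cite{PMC,FWHSA}. Zhang \cite{Zha} attaches it to the nodes instead, extending scaled consensus \cite{Roy}. The graph keeps nonnegative weights, while agent $i$ has a scaling parameter $\delta_i$ and a weighted gain $\varrho_i$, whose signs need not match. For a fixed graph, \cite[Corollary 3]{Zha} shows how these parameters enter the limit. For switching graphs, \cite{Zha} gives dwell-time conditions for coordination but does not describe the limit.

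Since this protocol separates the gains from the graph, one can fix the gains and ask how much of the outcome is left to the graph. If every graph is weight-balanced, nothing is left: for positive products $\varrho_i\delta_i$, the influence of agent $i$ is proportional to its \emph{mass} $m_i=1/(\varrho_i\delta_i)$. If the graphs are cut-balanced with constant $C$ and the masses are equal, the geometrically weighted sum of sorted states from \cite{HT} bounds the limit. Unequal masses can be absorbed into the weights, but this multiplies $C$ by the ratio of the largest mass to the smallest, and the resulting bounds degenerate as that ratio grows. To our knowledge, the range of the limit for unequal gains has not been determined, even for purely cooperative networks.

We show that the answer is governed by the recursion
\begin{equation}\label{rec}
P_l=P_{l-1}+m_l\Lambda_{l-1},\qquad Q_l=Q_{l-1}+\frac{m_l}{\Lambda_{l-1}},\qquad \Lambda_l=\frac{P_l}{Q_l},
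\end{equation}
with $P_0=Q_0=0$, $\Lambda_0=C$ and the positive masses $m_1,\dots,m_n$ in nondecreasing order. Under cut-balance, persistent connectivity and a self-weight condition (Definition \ref{adm}), we make three contributions.
\begin{enumerate}
\item[1)] For arbitrary positive masses, we find the exact range of the influence of every coalition (Theorem \ref{th1}). This bounds the limit from every initial state. The bound is exact for a class of states that includes all two-valued ones.
\item[2)] Switching changes an agent's influence by a factor of at most $C^{2^{n-1}-1}$, whatever the positive masses, and this constant is optimal (Corollary \ref{cor1}). Fixed graphs achieve at most $C^{n-1}$.
\item[3)] With one further agent of negative mass $-\mu$, every sequence coordinates if and only if $\mu>P_n$, and some sequence does if and only if $\mu>Q_n$. For $\mu>P_n$ we again obtain the exact range of influence (Theorem \ref{th2}).
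\end{enumerate}

Section \ref{sec2} formulates the problem. Section \ref{sec3} constructs the Lyapunov functions and the extremal schedules. Section \ref{sec4} proves the main results and compares them with fixed graphs, and Section \ref{sec5} concludes. The lemmas are proved in the appendices.

\section{Preliminaries and Problem Description}\label{sec2}
\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and use a prime for the transpose. The all-ones vector is $\one$ and the indicator vector of a set $T$ is $\one_T$. Inequalities between vectors or matrices are entrywise.

\subsection{Graphs}
A graph on a finite set $\mathbb V$ is a family of weights $w_{ij}\ge0$ with $w_{ii}=0$. For $S\subseteq\mathbb V$ put $S^c=\mathbb V\setminus S$ and $w(S,S^c)=\sum_{i\in S,\,j\in S^c}w_{ij}$. Given $C\ge1$, the graph is \emph{$C$-cut-balanced} if $w(S,S^c)\le C\,w(S^c,S)$ for all $S$. This holds, for instance, if $w_{ij}\le Cw_{ji}$ for all $i,j$.

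A sequence of graphs is \emph{persistently connected}, or simply \emph{connected}, if the pairs $\{i,j\}$ with $\sum_k(w_{ij}(k)+w_{ji}(k))=\infty$ form a connected graph on $\mathbb V$. We use the deterministic case of \cite[Theorem 1]{TN}.

\begin{lem}[\cite{TN}]\label{TN}
Let $W(k)$ be row-stochastic matrices whose diagonal entries have a common positive lower bound. Suppose that their off-diagonal entries form a connected sequence of graphs that are cut-balanced with a common constant. Then, for each $k_0$, the product $W(k)\cdots W(k_0)$ converges to a matrix with identical rows.
\end{lem}

\subsection{Problem Formulation}
All agents follow the protocol that \cite{Zha} prescribes for rooted agents,
\[
\xi_i(k+1)=\xi_i(k)+\epsilon\varrho_i\sum_{j}a_{ij}(k)\bigl(\delta_j\xi_j(k)-\delta_i\xi_i(k)\bigr),
\]
where $\epsilon>0$, $a_{ij}(k)\ge0$ and $\varrho_i\delta_i\neq0$. We call $\varrho_i\delta_i$ the gain of agent $i$. With $z_i=\delta_i\xi_i$, $w_{ij}=\epsilon a_{ij}$ and $m_i=1/(\varrho_i\delta_i)$, the protocol becomes
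\begin{equation}\label{sys}
z_i(k+1)=z_i(k)+\frac1{m_i}\sum_{j\in\mathbb V}w_{ij}(k)\bigl(z_j(k)-z_i(k)\bigr).
\end{equation}
Agent $i$ is \emph{matched} if $m_i>0$ and \emph{mismatched} if $m_i<0$. The matched agents are labelled $1,\dots,n$, with $n\ge1$, so that
\[
0<m_1\le m_2\le\dots\le m_n,\qquad M=m_1+\dots+m_n .
\]
The masses and the constant $C\ge1$ are fixed throughout.

\begin{de}\label{adm}
A graph is \emph{admissible} if it is $C$-cut-balanced and $\sum_jw_{ij}\le m_i/2$ for every matched agent $i$. A sequence is admissible if all its graphs are.
\end{de}

For bounded $a_{ij}(k)$, the second condition holds once $\epsilon$ is small. No lower bound on the positive weights is assumed.

\begin{de}
A sequence \emph{coordinates} if, for every $z(0)$, there is a number $z_\infty$ with $z(k)\to z_\infty\one$. By linearity, $z_\infty=p'z(0)$ for a vector $p$ with $p'\one=1$. The \emph{influence} of a coalition $T$ is $p(T)=\sum_{i\in T}p_i$.
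\end{de}

In the original variables, $\xi_i(k)\to z_\infty/\delta_i$. The problem is to find the range of $z_\infty$, and in particular of $p(T)$, over all admissible connected sequences. One case can be dismissed at once.

\begin{pro}\label{two}
If at least two agents are mismatched, no admissible sequence coordinates.
\end{pro}
\begin{proof}
Suppose that $\max_iz_i(k)$ is attained by a mismatched agent. By \eqref{sys}, the state of that agent does not decrease, while every matched agent moves to a convex combination of the current states. Hence the maximum does not decrease and is again attained by a mismatched agent. The symmetric statement holds for the minimum. Start two mismatched agents at $1$ and $-1$ and all others at $0$. The spread then stays at least $2$.
\end{proof}

We therefore take either $\mathbb V=[n]$, or $\mathbb V=\{0\}\cup[n]$ with $m_0=-\mu<0$. For an admissible graph, define a nonnegative $n\times n$ matrix $R$ and a vector $b\ge0$ by
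\[
R_{ij}=\frac{w_{ij}}{m_i}\quad(i\ne j),\qquad R_{ii}=1-\frac1{m_i}\sum_{j\in\mathbb V}w_{ij},\qquad b_j=w_{0j},
\]
with $b=0$ if agent $0$ is absent. In that case $z(k+1)=R(k)z(k)$. If agent $0$ is present, the errors $y_i=z_i-z_0$, $i\in[n]$, satisfy
\begin{equation}\label{err}
y(k+1)=\Bigl(R(k)+\frac1\mu\one b(k)'\Bigr)y(k),\qquad z_0(k+1)=z_0(k)-\frac1\mu b(k)'y(k).
\end{equation}
Thus $y(0)\ge0$ implies $y(k)\ge0$ for all $k$.

\begin{lem}\label{conv}
An admissible connected sequence coordinates if all agents are matched. With agent $0$ present, it coordinates provided that $\sum_kb(k)'y(k)<\infty$ whenever $y(0)\ge0$.
\end{lem}
The proof is in Appendix \ref{apconv}.

\section{Effective Masses, Lyapunov Functions and Extremal Schedules}\label{sec3}
\subsection{Effective Masses}
For $c>0$, let $P_l(c)$, $Q_l(c)$, $\Lambda_l(c)$ be given by \eqref{rec} with $\Lambda_0=c$, and put $r_l(c)=\Lambda_l(c)/\Lambda_{l-1}(c)$. An omitted argument means $c=C$. We shall see that agents $1,\dots,l$ can be scheduled to act on an outsider like a single agent of mass $P_l(c)$.

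\begin{lem}\label{mass}
Let $l\in[n]$. The identities
\begin{equation}\label{id}
P_l=\Lambda_{l-1}(Q_{l-1}+m_l)=r_l(P_{l-1}+m_l),\qquad Q_l=\frac{P_{l-1}+m_l}{\Lambda_{l-1}}
\end{equation}
hold for every value of $c>0$, and $Q_l(c)=P_l(1/c)$. For $c=C$,
\[
C=r_1\le r_2\le\dots\le r_n,\qquad C^{l+1}\le\Lambda_l\le C^{2^l}.
\]
\end{lem}
The proof is in Appendix \ref{apmass}.

\subsection{A Submodular Lyapunov Function}
For $T\subseteq[n]$ put $F_0(T)=0$ and
\begin{equation}\label{Frec}
F_l(T)=\begin{cases}F_{l-1}(T)+m_l\Lambda_{l-1},&l\in T,\\ r_lF_{l-1}(T),&l\notin T.\end{cases}
\end{equation}
Write $F=F_n$. Explicitly,
\begin{equation}\label{F}
F(T)=\sum_{i\in T}m_i\Lambda_{i-1}\prod_{i<j\le n,\ j\notin T}r_j,\qquad F([n])=P_n .
\end{equation}
Call
\[
\pi_l(T)=\frac{F(T\cup\{l\})-F(T\setminus\{l\})}{m_l}
\]
the \emph{price} of agent $l$ at $T$. The key step of the paper is that, at each of the $2^n$ coalitions, the prices inside exceed the prices outside by a factor of at least $C$.

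\begin{lem}\label{price}
The function $F$ is increasing and submodular. For every $T\subseteq[n]$ there is a number $s$ with $1\le s\le\Lambda_n/C$ such that
\[
\pi_j(T)\le s\quad(j\in[n]\setminus T),\qquad \pi_i(T)\ge Cs\quad(i\in T).
\]
\end{lem}
The proof is in Appendix \ref{apprice}.

Let $\Vu$ be the Lov\'asz extension of $F/P_n$. That is,
\[
\Vu(y)=\frac1{P_n}\int_0^\infty F(\{i:y_i>t\})\,dt\qquad(y\ge0),
\]
extended to $\mathbb R^n$ by $\Vu(y+t\one)=\Vu(y)+t$. It is linear on each cone of vectors whose coordinates are ordered in a given way. Since $F$ is submodular, $\Vu$ is convex \cite{Lov}, and hence subadditive. Put $\Vl(y)=-\Vu(-y)$.

\begin{lem}\label{lyap}
For every admissible graph and every $y\ge0$,
\[
\Vu(Ry)\le\Vu(y)-\frac{b'y}{P_n},\qquad \Vl(Ry)\ge\Vl(y)-\frac{b'y}{Q_n}.
\]
\end{lem}
The proof is in Appendix \ref{aplyap}.

\begin{rmk}\label{equal}
For equal masses, $r_l=C$ and $F(T)=m_1(C^n+\dots+C^{n-|T|+1})$. Then $\Vu$ and $\Vl$ are geometrically weighted averages of the sorted coordinates, which are the monotone quantities of \cite{HT}. The idea of separating weights by the factor $C$ across a cut is also from \cite{HT}. The difficulty with unequal masses is to do this for all orderings with one continuous function, and without losing sharpness.
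\end{rmk}

\subsection{Schedules Through the Lightest Agent}
Our schedules consist of pairwise exchanges, as in the water transport problem \cite{HH}, except that each exchange may be biased. Fix $\eta=m_1/(2C)$. For $j\in\mathbb V\setminus\{1\}$ and $c\in[1/C,C]$, consider the graph whose only nonzero weights are
\[
w_{j1}=\eta,\qquad w_{1j}=\eta/c .
\]
It is admissible. Let $E_j(c)$ be its transition matrix in \eqref{sys}. A \emph{word} is a finite, possibly empty, product of such matrices. The closure $\mathcal S$ of the set of words is closed under multiplication.

Given $c_2,\dots,c_n\in[1/C,C]$, define linear functions of $z$ by
\begin{equation}\label{x}
x_1=z_1,\qquad x_l=\frac{P_{l-1}(c_l)\,x_{l-1}+m_lz_l}{P_{l-1}(c_l)+m_l}\quad(2\le l\le n).
\end{equation}
Let $K_l(c_2,\dots,c_l)$ be the matrix that replaces each of $z_1,\dots,z_l$ by $x_l$ and leaves the other coordinates unchanged.

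\begin{lem}\label{merge}
Every $K_l(c_2,\dots,c_l)$ belongs to $\mathcal S$. Moreover, for $j\in\mathbb V\setminus[l]$ and $c\in[1/C,C]$, there is $B_{lj}(c)\in\mathcal S$ that acts on states with $z_1=\dots=z_l=x$ by
\begin{equation}\label{B}
x\mapsto x+\frac{\eta}{P_l(c)}(z_j-x),\qquad z_j\mapsto z_j+\frac\eta{m_j}(x-z_j),
\end{equation}
leaving the remaining coordinates unchanged.
\end{lem}

\begin{de}
A vector $z\in\mathbb R^n$ is \emph{layered} if, for every $l\ge2$, either $z_l\ge\max_{i<l}z_i$ or $z_l\le\min_{i<l}z_i$.
\end{de}
Every vector with at most two distinct entries is layered. If the masses are equal, every vector is layered after relabelling.

\begin{lem}\label{layer}
If $z$ is layered, then $x_n$ takes every value in $[\Vl(z),\Vu(z)]$ as $c_2,\dots,c_n$ range over $[1/C,C]$.
\end{lem}
These two lemmas are proved in Appendices \ref{apmerge} and \ref{aplayer}.

\section{Range of Influence with Time-Varying Topology}\label{sec4}
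\subsection{Networks of Matched Agents}

\begin{thm}\label{th1}
Let $\mathbb V=[n]$ with $n\ge2$. Every admissible connected sequence coordinates, and
\begin{equation}\label{range1}
\Vl(z(0))\le z_\infty\le\Vu(z(0)).
\end{equation}
If $z(0)$ is layered, the attainable values of $z_\infty$ are dense in this interval. This remains true for periodic sequences in which only one pair $\{1,j\}$ interacts at a time. In particular, for every $T\subseteq[n]$, the closure of the set of attainable influences $p(T)$ is
\[
\Bigl[\,1-\frac{F([n]\setminus T)}{P_n},\ \frac{F(T)}{P_n}\,\Bigr].
\]
\end{thm}
\begin{proof}
Coordination follows from Lemma \ref{conv}. After adding a multiple of $\one$, we may assume $z(0)\ge0$. Lemma \ref{lyap} with $b=0$ shows that $\Vu(z(k))$ is nonincreasing and $\Vl(z(k))$ is nondecreasing. Both tend to $z_\infty$, which proves \eqref{range1}.

Let $z(0)$ be layered and let $v$ lie in the interval. By Lemmas \ref{merge} and \ref{layer}, some element of $\mathcal S$ maps $z(0)$ to $v\one$. Given $\gamma>0$, choose a word $\Pi$ such that every entry of $\Pi z(0)$ is within $\gamma$ of $v$. Apply $\Pi$, then $E_2(1),\dots,E_n(1)$, and repeat this block periodically. The sequence is admissible and connected. Its transition matrices are stochastic, so $|z_\infty-v|\le\gamma$.

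The last assertion is the case $z(0)=\one_T$.
\end{proof}

For $C=1$ the influence of agent $i$ is $m_i/M$. The next result measures how far imbalance can move it.

\begin{cor}\label{cor1}
In the setting of Theorem \ref{th1}, the following hold.
\begin{itemize}
\item[\rm(i)] $\inf p_i=r_im_i/P_n$ and $\sup p_i=m_i/(r_iQ_n)$.
\item[\rm(ii)] For all positive masses,
\[
C^{-(2^{n-1}-1)}\le\frac{p_i}{m_i/M}\le C^{2^{n-1}-1},
\]
and neither constant can be improved uniformly in the masses.
\item[\rm(iii)] If $C>1$ and $m_{l+1}\le t\,m_l$ for all $l<n$, then $\sup p_1\ge e^{-t/(C-1)}$, whatever the value of $n$.
\end{itemize}
\end{cor}
\begin{proof}
(i) By \eqref{F}, $F(\{i\})=m_i\Lambda_n/r_i$. By \eqref{Frec} and \eqref{id},
\[
F([n])-F([n]\setminus\{i\})=P_i-r_iP_{i-1}=r_im_i .
\]
Now apply Theorem \ref{th1}.

(ii) Lemma \ref{mass} and \eqref{rec} give $P_n\le C^{2^{n-1}}M$, $Q_n\ge C^{-2^{n-1}}M$ and $r_i\ge C$. With (i), these give the bounds. For sharpness, take $m_l=t^l$ and let $t\to\infty$. The numbers $\Lambda_l$ stay bounded, so $P_{l-1}/m_l\to0$. Hence
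\[
r_l-\Lambda_{l-1}=\frac{P_{l-1}(1-\Lambda_{l-1})}{P_{l-1}+m_l}\to0,
\]
and $\Lambda_l\to C^{2^l}$ by induction. Therefore $P_n/M\to C^{2^{n-1}}$ and $Q_n/M\to C^{-2^{n-1}}$. Apply (i) with $i=1$ and $r_1=C$.

(iii) For $l\ge2$, \eqref{id} gives $Q_l/Q_{l-1}=1+m_l/P_{l-1}$. Also $P_{l-1}\ge m_{l-1}\Lambda_{l-2}\ge m_{l-1}C^{l-1}$. Thus
\[
\sup p_1=\frac{Q_1}{Q_n}\ge\prod_{l\ge1}(1+tC^{-l})^{-1}\ge e^{-t/(C-1)}.\qedhere
\]
\end{proof}

\subsection{Networks with a Mismatched Agent}
A mismatched agent moves away from its neighbours, and the limit can leave the convex hull of the initial states. The effective masses $P_n$ and $Q_n$ now appear as poles.

\begin{thm}\label{th2}
Let $\mathbb V=\{0\}\cup[n]$ and $m_0=-\mu<0$.
\begin{itemize}
\item[\rm(i)] If $\mu>P_n$, every admissible connected sequence coordinates. If moreover $y(0)\ge0$, then
\begin{equation}\label{range2}
\frac{Q_n}{\mu-Q_n}\Vl(y(0))\le z_0(0)-z_\infty\le\frac{P_n}{\mu-P_n}\Vu(y(0)),
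\end{equation}
and the attainable values are dense in this interval when $y(0)$ is also layered. Taking $y(0)=\one_T$ gives the exact range of $-p(T)$ for every $T\subseteq[n]$.
\item[\rm(ii)] If $\mu\le P_n$, some admissible connected sequence does not coordinate. If $\mu<P_n$, some periodic one diverges exponentially from $y(0)=\one$.
\item[\rm(iii)] If $\mu>Q_n$, some periodic admissible connected sequence coordinates. If $\mu\le Q_n$, no admissible sequence does.
\end{itemize}
\end{thm}

Coalitions containing agent $0$ are covered by (i) through $p(\mathbb V)=1$.

\begin{proof}
\emph{Bounds.} Let $y(0)\ge0$ and put $u(k)=b(k)'y(k)\ge0$. By \eqref{err} and Lemma \ref{lyap},
\begin{align}
\Vu(y(k+1))&\le\Vu(y(k))-\Bigl(\frac1{P_n}-\frac1\mu\Bigr)u(k),\label{up}\\
\Vl(y(k+1))&\ge\Vl(y(k))-\Bigl(\frac1{Q_n}-\frac1\mu\Bigr)u(k).\label{low}
\end{align}
If $\mu\le Q_n$ and $y(0)=\one$, then \eqref{low} gives $\Vl(y(k))\ge1$ for all $k$. This proves the second part of (iii).

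If $\mu>P_n$, then \eqref{up} and $\Vu(y(k))\ge0$ give $\sum_ku(k)<\infty$. Every admissible connected sequence therefore coordinates, by Lemma \ref{conv}. In particular $y(k)\to0$, and $z_0(0)-z_\infty=\mu^{-1}\sum_ku(k)$ by \eqref{err}. Summing \eqref{up} and \eqref{low} over $k$ yields \eqref{range2}.

\emph{Constructions.} Every element of $\mathcal S$ fixes the all-ones state. It therefore induces a linear map on $y$, its \emph{error matrix}, which depends continuously on the element. Error matrices of words are nonnegative by \eqref{err}. On states with $z_1=\dots=z_n=x$, the matrix $B_{n0}(c)$ preserves $P_n(c)x-\mu z_0$ and multiplies $x-z_0$ by
\[
\lambda(c)=1-\frac\eta{P_n(c)}+\frac\eta\mu>0 .
\]
If $P_n(c)<\mu$, then $\lambda(c)<1$, so $H=\lim_{q\to\infty}B_{n0}(c)^qK_n(c_2,\dots,c_n)$ exists and lies in $\mathcal S$. It maps every state $z$ to $v\one$, where
\begin{equation}\label{v}
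z_0-v=\frac{P_n(c)}{\mu-P_n(c)}\,x_n(y)
\end{equation}
and $x_n(y)$ denotes \eqref{x} evaluated at $y$.

Suppose that $\mu>P_n$ and that $y(0)\ge0$ is layered. By continuity, $P_n(c)$ takes every value between $P_n(1/C)=Q_n$ and $P_n$. Independently, $x_n(y(0))$ takes every value in $[\Vl(y(0)),\Vu(y(0))]$ by Lemma \ref{layer}. Hence \eqref{v} covers the interval in \eqref{range2}. Fix one admissible connected sequence, with influence vector $\hat p$, and precede it by a word $\Pi$. The resulting limit is $\hat p'\Pi z(0)$, which tends to $v$ as $\Pi\to H$. This completes (i).

Suppose that $\mu>Q_n$, and take $c=1/C$. The error matrix of $H$ is zero. For a word $\Pi$ close enough to $H$, the error matrix of $\Pi E_0(1)E_2(1)\cdots E_n(1)$ has norm less than $1$. Repeating this word gives a connected sequence along which $y(k)\to0$ exponentially. Then $z_0(k)$ converges by \eqref{err}. This completes (iii).

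Finally, suppose that $\mu\le P_n$, so that $\lambda(C)\ge1$. The error matrix of $B_{n0}(C)$ maps $\one$ to $\lambda(C)\one$. Those of $E_2(1),\dots,E_n(1)$ fix $\one$. Any word close enough to $B_{n0}(C)$ moves agent $0$ and so uses the pair $\{1,0\}$. Thus for each $q\ge1$ there is a word that uses every pair $\{1,j\}$ and whose error matrix $A_q\ge0$ satisfies
\[
A_q\one\ge(1-2^{-q})\lambda(C)\one .
\]
Apply these words in turn, starting from $y(0)=\one$. The sequence is connected, and at the end of each word $y\ge\prod_{q\ge1}(1-2^{-q})\one$. The product is positive, so the sequence does not coordinate. If $\mu<P_n$, choose $q$ with $(1-2^{-q})\lambda(C)>1$ and repeat that word. This proves (ii).
\end{proof}

\begin{rmk}
A minimum dwell time $\tau$, without a lower bound on the weights, changes neither theorem. Indeed, $E_j(c)=I+\eta G$ with $G$ of rank one, and the eigenvalues of $E_j(c)$ are nonnegative. Hence $E_j(c)=(I+\tilde\eta G)^\tau$ for some $\tilde\eta\in(0,\eta]$. Each step of a schedule can thus be replaced by $\tau$ steps on one admissible graph.
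\end{rmk}

\subsection{Comparison with Fixed Topologies}
Sinha and Ghose \cite{SG} showed that pursuit on a fixed directed cycle tolerates one negative gain of bounded size. Negative weights on other fixed digraphs are studied in \cite{ASMN}. For comparison with the results above, the following elementary statement suffices. A connected admissible graph is strongly connected by cut-balance, so its Laplacian matrix has a left null vector $\nu$ with positive entries.

\begin{pro}\label{fixed}
For a fixed connected admissible graph, $\max_i\nu_i\le C^{|\mathbb V|-1}\min_i\nu_i$. If all agents are matched, then
\[
C^{-(n-1)}\le\frac{p_i}{m_i/M}\le C^{n-1}.
\]
With agent $0$ present, the graph coordinates if and only if $\nu_0\mu>\sum_{i=1}^n\nu_im_i$.
\end{pro}
\begin{proof}
For every $S$ we have $\sum_{i\in S,j\notin S}\nu_iw_{ij}=\sum_{i\notin S,j\in S}\nu_iw_{ij}$. For nonempty proper $S$, cut-balance and $w(S,S^c)>0$ then give $\min_S\nu\le C\max_{S^c}\nu$. So consecutive entries of $\nu$ in sorted order differ by a factor of at most $C$.

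The sum $\sum_{i\in\mathbb V}\nu_im_iz_i$ is conserved. If all agents are matched, this gives $p_i=\nu_im_i/\sum_j\nu_jm_j$ and the stated bounds. With agent $0$ present, put $\ell_i=\nu_im_i$ for $i\in[n]$ and $D=\nu_0\mu-\ell'\one$. The conserved sum equals $\ell'y-Dz_0$, so
\[
\ell'y(k+1)=\ell'y(k)-\frac D\mu\,b'y(k).
\]
If $D\le0$, coordination fails from $y(0)=\one$. If $D>0$, then $\sum_kb'y(k)<\infty$ whenever $y(0)\ge0$, and Lemma \ref{conv} applies.
\end{proof}

\begin{exa}
Let all agents be matched, with $m_l=t^l$ and $t>C>1$. On every fixed connected admissible graph, $p_1\le(C/t)^{n-1}$, which tends to zero exponentially in $n$. Under switching, $\sup p_1\ge e^{-t/(C-1)}$ for all $n$, by Corollary \ref{cor1}(iii).
\end{exa}

\begin{exa}
Let $C=2$ and $(m_1,m_2,m_3)=(1,10,100)$, and add agent $0$. Then $\Lambda_1=4$, $\Lambda_2=14$, $P_3=1442$ and $Q_3=71/7$. By Proposition \ref{fixed}, the critical value of $\mu$ for any fixed connected admissible graph lies in $[111/8,\,888]$. For $\mu=1000$, every such graph coordinates, yet some periodic admissible connected sequence diverges exponentially. For $\mu=12$, no such graph coordinates, yet some periodic admissible sequence does.
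\end{exa}

\section{Conclusion}\label{sec5}
For admissible connected sequences, the recursion \eqref{rec} determines the least and the greatest influence of every coalition in a network of matched agents. It also determines how large the mass of a mismatched agent must be, in absolute value, for coordination to be guaranteed or to be possible. Switching alone and unequal gains alone each amplify the imbalance at most exponentially in $n$, while together they can amplify it doubly exponentially. For initial states that are not layered, we have proved only that the limit lies in the interval \eqref{range1}. The exact range for those states remains open.

\section{Appendices}
\subsection{Proof of Lemma \ref{conv}}\label{apconv}
If all agents are matched, the matrices $R(k)$ are stochastic with diagonal entries at least $1/2$. They are cut-balanced with constant $Cm_n/m_1$, so Lemma \ref{TN} applies.

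Now let agent $0$ be present. Cut-balance gives $\sum_jw_{0j}\le C\sum_jw_{j0}\le CM/2$. Let $W(k)$ be the transition matrix of \eqref{sys} with $m_0$ replaced by the positive mass $CM$. As before, Lemma \ref{TN} applies to $W(k)$. The true state satisfies $z(k+1)=W(k)z(k)+e(k)$, where the only possibly nonzero entry of $e(k)$ is
\[
e_0(k)=-\Bigl(\frac1\mu+\frac1{CM}\Bigr)b(k)'y(k).
\]
If $y(0)\ge0$, the perturbations $e(k)$ are absolutely summable. Each term of
\[
z(k+1)=W(k)\cdots W(0)z(0)+\sum_{h=0}^kW(k)\cdots W(h+1)e(h)
\]
tends to a multiple of $\one$ as $k\to\infty$, and the $h$th summand is bounded in the maximum norm by $|e_0(h)|$. By dominated convergence, $z(k)$ tends to a multiple of $\one$. The initial states with $y(0)\ge0$ span the state space, so the same holds for all initial states. \qed

\subsection{Proof of Lemma \ref{mass}}\label{apmass}
The relation $P_{l-1}=\Lambda_{l-1}Q_{l-1}$ holds for all $l\ge1$. Substituting it in \eqref{rec} gives
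\[
P_l=\Lambda_{l-1}(Q_{l-1}+m_l),\qquad Q_l=(P_{l-1}+m_l)/\Lambda_{l-1}.
\]
Multiplying the second identity by $\Lambda_l$ completes \eqref{id}. By induction, replacing $c$ by $1/c$ exchanges $P_l$ and $Q_l$ and inverts $\Lambda_l$.

Let $c=C$. By induction $P_l\ge Q_l$, so $\Lambda_l\ge1$. Since $\Lambda_1=C^2$, we have $r_1=C$. For $1\le l<n$, the function
\[
\phi(x)=\frac{P_l+x\Lambda_l}{P_l+x}\qquad(x\ge0)
\]
is nondecreasing and at most $\Lambda_l$. By \eqref{rec} and \eqref{id}, $\phi(m_{l+1})=r_{l+1}$. Also $\phi(m_l)=r_l$, because
\[
r_l(P_l+m_l)=r_l(P_{l-1}+m_l)+r_lm_l\Lambda_{l-1}=P_l+m_l\Lambda_l .
\]
As $m_l\le m_{l+1}$, we get $r_l\le r_{l+1}\le\Lambda_l$. Hence $C\Lambda_l\le\Lambda_{l+1}\le\Lambda_l^2$, and the bounds on $\Lambda_l$ follow by induction. \qed

\subsection{Proof of Lemma \ref{price}}\label{apprice}
We suppress the argument $T$. By \eqref{Frec} and \eqref{id}, $0\le F_l\le P_l$. By \eqref{rec} and \eqref{id},
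\begin{equation}\label{r-1}
r_l-1=\frac{m_l(\Lambda_{l-1}-1)}{P_{l-1}+m_l}.
\end{equation}

\emph{Step 1: the prices.} Steps $l+1,\dots,n$ of \eqref{Frec} express $F$ as an affine function of $F_l$ with slope $\theta_l=\prod_{l<j\le n,\,j\notin T}r_j$. The two cases of step $l$ differ by $m_l\Lambda_{l-1}-(r_l-1)F_{l-1}$. Using \eqref{r-1}, we obtain
\[
\pi_l=\theta_l\sigma_l,\qquad \sigma_l=\Lambda_{l-1}-\frac{(\Lambda_{l-1}-1)F_{l-1}}{P_{l-1}+m_l}\ge1 .
\]
Hence $F$ is increasing. So is each $F_l$, by the same argument with $l$ in place of $n$. It follows that the positive numbers $\theta_l$ and $\sigma_l$ are nonincreasing in $T$. Thus $\pi_l$ is nonincreasing in $T$, which means that $F$ is submodular.

\emph{Step 2: each price is an endpoint of an interval.} Put
\[
h_l=\frac{F_l}{P_l}\in[0,1],\qquad \omega_l=(1-h_l)\Lambda_{l-1}+h_l,\qquad J_l=[\theta_l\omega_l,\ \theta_lr_l\omega_l].
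\]
If $l\notin T$, then $h_l=F_{l-1}/(P_{l-1}+m_l)$ by \eqref{id}, so $\sigma_l=\omega_l$. If $l\in T$, then \eqref{id} and \eqref{r-1} give
\begin{align*}
r_l\omega_l&=r_l\Lambda_{l-1}-(\Lambda_{l-1}-1)\frac{F_{l-1}+m_l\Lambda_{l-1}}{P_{l-1}+m_l}\\
&=r_l\Lambda_{l-1}-(r_l-1)\Lambda_{l-1}-\frac{(\Lambda_{l-1}-1)F_{l-1}}{P_{l-1}+m_l}=\sigma_l .
\end{align*}
Therefore $\pi_l$ is the left endpoint of $J_l$ if $l\notin T$, and the right endpoint if $l\in T$.

\emph{Step 3: the intervals are nested.} Let $l<n$. We have $\theta_l=\theta_{l+1}$ if $l+1\in T$, and $\theta_l=r_{l+1}\theta_{l+1}$ otherwise. In both cases Step 2 gives
\[
J_{l+1}=[\theta_l\sigma_{l+1}/r_{l+1},\ \theta_l\sigma_{l+1}].
\]
As a function of $h_l$, the number $\sigma_{l+1}$ is affine. It equals $\Lambda_l=r_l\Lambda_{l-1}$ at $h_l=0$, and $(P_l+m_{l+1}\Lambda_l)/(P_l+m_{l+1})=r_{l+1}$ at $h_l=1$. Thus
\[
\sigma_{l+1}=r_l(1-h_l)\Lambda_{l-1}+r_{l+1}h_l .
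\]
Since $r_l\le r_{l+1}$, it follows that $r_l\omega_l\le\sigma_{l+1}\le r_{l+1}\omega_l$. These inequalities say that $J_l\subseteq J_{l+1}$.

Finally, $\theta_n=1$ and $1\le\omega_n\le\Lambda_{n-1}$, so $J_n\subseteq[1,\Lambda_n]$. Since $r_1=C$, we can write $J_1=[s,Cs]$. This interval lies in every $J_l$ and in $[1,\Lambda_n]$. By Step 2, $s$ has the required properties. \qed

\subsection{Proof of Lemma \ref{lyap}}\label{aplyap}
Let $T\subseteq[n]$, with $s$ as in Lemma \ref{price}. Consider a vector $v$ with entries $1-\alpha_i$ for $i\in T$ and $\beta_j$ for $j\in[n]\setminus T$, where all $\alpha_i,\beta_j\in[0,1/2]$. Its level set $T_t=\{i:v_i>t\}$ equals $T\cup\{j:\beta_j>t\}$ for $0<t<1/2$, and $T\setminus\{i:\alpha_i\ge1-t\}$ for $1/2<t<1$. In both cases submodularity gives
\[
F(T_t)-F(T)\le\sum_{j\in T_t\setminus T}m_j\pi_j(T)-\sum_{i\in T\setminus T_t}m_i\pi_i(T).
\]
Integrating over $0<t<1$ and using Lemma \ref{price}, we obtain
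\begin{equation}\label{loc}
P_n\bigl(\Vu(v)-\Vu(\one_T)\bigr)\le s\Bigl(\sum_jm_j\beta_j-C\sum_im_i\alpha_i\Bigr).
\end{equation}

By admissibility, $v=R\one_T$ has this form. With $T^c=\mathbb V\setminus T$,
\[
\sum_im_i\alpha_i=w(T,T^c),\qquad \sum_jm_j\beta_j=w(T^c,T)-b'\one_T .
\]
Cut-balance and $s\ge1$ bound the right side of \eqref{loc} by $-b'\one_T$. This is the first inequality of the lemma for $y=\one_T$.

Next apply \eqref{loc} to the vector $\one-R\one_T$ and the set $[n]\setminus T$, whose constant in Lemma \ref{price} we call $\bar s$. The roles of $\alpha$ and $\beta$ are exchanged, so
\begin{align*}
P_n\bigl(\Vl(\one_T)-\Vl(R\one_T)\bigr)&\le\bar s\bigl(w(T,T^c)-Cw(T^c,T)+Cb'\one_T\bigr)\\
&\le C\bar s\,b'\one_T\le\Lambda_nb'\one_T .
\end{align*}
As $\Lambda_n/P_n=1/Q_n$, this is the second inequality for $y=\one_T$.

A general $y\ge0$ is a finite sum $\sum_at_a\one_{T_a}$ with $t_a\ge0$ and nested sets $T_a$. Linearity on order cones gives $\Vu(y)=\sum_at_a\Vu(\one_{T_a})$, and likewise for $\Vl$. Subadditivity gives
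\[
\Vu(Ry)\le\sum_at_a\Vu(R\one_{T_a}),\qquad \Vl(Ry)\ge\sum_at_a\Vl(R\one_{T_a}).
\]
The lemma follows from the case of indicator vectors. \qed

\subsection{Proof of Lemma \ref{merge}}\label{apmerge}
We use induction on $l$, starting from $K_1=I$. Suppose that all the matrices $K_l(\cdot)$ lie in $\mathcal S$, and put
\[
B_{lj}(c)=K_l(1/c,\dots,1/c)\,E_j(c).
\]
On a state with $z_1=\dots=z_l=x$, the matrix $E_j(c)$ changes $z_j$ as in \eqref{B} and adds $\eta(z_j-x)/(cm_1)$ to $z_1$. When all parameters in \eqref{x} equal $1/c$, Lemma \ref{mass} shows that the coefficient of $z_1$ in $x_l$ is
\[
\prod_{i=2}^l\frac{Q_{i-1}(c)}{Q_{i-1}(c)+m_i}=\prod_{i=2}^l\frac{P_{i-1}(c)}{P_i(c)}=\frac{cm_1}{P_l(c)}.
\]
The new common value of agents $1,\dots,l$ is therefore $x+\eta(z_j-x)/P_l(c)$, which proves \eqref{B}.

Let $j=l+1\le n$. The map \eqref{B} preserves $P_l(c)x+m_jz_j$ and multiplies $z_j-x$ by $1-\eta/P_l(c)-\eta/m_j$. This factor lies in $[0,1)$, since $P_l(c)\ge cm_1\ge2\eta$ and $m_j\ge2\eta$. Consequently
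\[
K_{l+1}(c_2,\dots,c_{l+1})=\lim_{q\to\infty}B_{l,l+1}(c_{l+1})^q\,K_l(c_2,\dots,c_l)\in\mathcal S,
\]
which completes the induction. \qed

\subsection{Proof of Lemma \ref{layer}}\label{aplayer}
Call an index $l\ge2$ \emph{high} if $z_l\ge\max_{i<l}z_i$, and \emph{low} otherwise. Take $c_l=1/C$ for high $l$ and $c_l=C$ for low $l$. We claim that $x_n(z)=\Vu(z)$. Both sides commute with adding constants, and $x_n$ is linear. It is therefore enough to show that $x_l(\one_T)=F_l(T)/P_l$ for every level set $T=\{i:z_i>t\}$ and every $l$.

This is clear for $l=1$. Assume it for $l-1$. If $l$ is high and $l\in T$, then \eqref{id} gives
\[
x_l(\one_T)=\frac{Q_{l-1}F_{l-1}/P_{l-1}+m_l}{Q_{l-1}+m_l}=\frac{F_{l-1}+m_l\Lambda_{l-1}}{P_l}=\frac{F_l}{P_l}.
\]
If $l$ is low and $l\notin T$, then
\[
x_l(\one_T)=\frac{F_{l-1}}{P_{l-1}+m_l}=\frac{F_l}{P_l}.
\]
If $l$ is high and $l\notin T$, then $T\cap[l]=\emptyset$ and both sides equal $0$. If $l$ is low and $l\in T$, then $[l]\subseteq T$ because $z$ is layered, and both sides equal $1$. This proves the claim.

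The vector $-z$ is also layered, so another choice of parameters gives $x_n(z)=\Vl(z)$. Since $x_n(z)$ is continuous on the connected set $[1/C,C]^{n-1}$, it takes all intermediate values. \qed

\end{document}
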